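\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tmat}{\mathcal T_{\mathrm{mat}}}
\newcommand{\TN}{\mathcal T_{\mathrm N}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{A Flat--Sparse Decomposition and\\ Semidefinite Programming in Matrix Multiplication Time}
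\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve dense semidefinite programs with $O(n)$ constraints on $n\times n$ matrices to accuracy $\epsilon$ at the cost of $\operatorname{polylog}(n)\log(1/\epsilon)$ products of an $n\times n$ matrix with an $n\times n^2$ matrix. The bound holds for every matrix multiplication algorithm. Up to logarithmic factors, it is the cost of forming a single Newton matrix. With current multiplication bounds the running time is $n^{25/8+o(1)}$, improving on $n^{13/4+o(1)}$. If $\omega=2$, it is almost linear in the size of the input. The algorithm rests on a decomposition of an arbitrary subspace of symmetric matrices into atoms that trade operator norm against sparsity.
\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) is linear optimization over an affine slice of the positive semidefinite cone. It underlies approximation algorithms such as the one for Max-Cut~\cite{GW95}, the sum-of-squares hierarchy, and many models in control and statistics~\cite{VB96}. Write $\Sym^n$ for the real symmetric $n\times n$ matrices with the trace inner product. For $A_1,\dots,A_m,C\in\Sym^n$ and $b\in\R^m$, the primal and dual problems are
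\begin{equation}\label{eq:sdp}
\max_{X\succeq0}\ \{\ip CX:\ip{A_i}X=b_i\ \forall i\},
\qquad
\min_{y\in\R^m}\ \Bigl\{b^\top y:S(y):=\sum_iy_iA_i-C\succeq0\Bigr\}.
\end{equation}

A dense instance consists of $\Theta(mn^2)$ numbers. In each iteration, an interior-point method (IPM) chooses a scaling $J$ and forms the Newton matrix with entries $\ip{JA_iJ^\top}{JA_jJ^\top}$. If $\Tmat(a,b,c)$ is the time to multiply an $a\times b$ matrix by a $b\times c$ matrix, this costs
\[
\TN:=\Tmat(n,n,mn)+\Tmat(m,m,n^2).
\]
The classical method~\cite{NN94} pays this price $\Ot(\sqrt n)$ times. Jiang, Kathuria, Lee, Padmanabhan and Song~\cite{JKLPS20} amortized the Newton matrices over the iterations. Song and Zhang~\cite{SZ26} lowered the number of iterations to $\Ot(\sqrt m)$ with a matrix Lee--Sidford barrier. Both algorithms read the whole input in every iteration, and both take $n^{7/2+o(1)}$ time in the balanced regime $m=\Theta(n)$. A recent preprint~\cite{SDP26} reaches $n^{13/4+o(1)}$. Under the same multiplication bounds~\cite{Ope26,Uzn26}, however, one Newton matrix costs only $n^{25/8+o(1)}$.

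For linear programs (LPs) the corresponding gap is closed. Cohen, Lee and Song~\cite{CLS21} solved LPs in the time of one Newton step for the value of the matrix multiplication exponent $\omega$ known then, and~\cite{LP26} does so for every value of $\omega$. For SDPs with $m=\Omega(n^2)$, the algorithm of~\cite{HJSTZ22} achieves this for the current value of $\omega$. These results suggest the following question.
\begin{quote}
\emph{Can an SDP with $\Theta(n)$ constraints be solved at essentially the cost of one Newton matrix, however fast matrix multiplication turns out to be?}
\end{quote}
We prove that it can.

\subsection{Our results}

There are two results. The first describes the structure of an arbitrary subspace of $\Sym^n$, and the second turns that structure into a solver.

\paragraph{Main result I:} A sampling algorithm can afford a matrix that is \emph{flat}, meaning that its operator norm is small, because such a matrix can be sampled rarely. It can also afford a \emph{sparse} matrix, because that is cheap to read. Every subspace can be expanded in atoms that interpolate between the two.

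\begin{theorem}[Flat--sparse decomposition; informal version of Theorem~\ref{thm:flat}]
Let $L\subseteq\Sym^n$ have dimension $m$. In a suitable orthonormal basis of $\R^n$, there are $\Ot(m)$ pairs $(F_\alpha,F'_\alpha)$ of matrices of Frobenius norm at most one such that
\[
H=\sum_\alpha\ip H{F_\alpha}F'_\alpha\quad\forall H\in L,
\qquad
\|F_\alpha\|_\op^2\cdot\bigl(\nnz(F_\alpha)+\nnz(F'_\alpha)\bigr)=\Ot(n)\quad\forall\alpha .
\]
\end{theorem}

\paragraph{Main result II:} We use the input and output conventions of~\cite{SZ26}. The $A_i$ are linearly independent. We are given $R\ge1$ and $\rho>0$ such that some dual optimum $y_*$ and some point $y_{\rm f}$, both unknown, satisfy
\begin{equation}\label{eq:assume}
\|y_*\|_\infty\le R,\qquad\|y_{\rm f}\|_\infty\le R,\qquad S(y_{\rm f})\succeq\rho I .
\end{equation}
The two problems in~\eqref{eq:sdp} then have a common value $\OPT$, and the primal optimum is attained~\cite[Theorem~3.1]{VB96}.

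\begin{theorem}[Randomized SDP algorithm; informal version of Theorem~\ref{thm:solver}]\label{thm:intro}
Under~\eqref{eq:assume}, a randomized algorithm outputs $y\in\R^m$ and $X\succ0$ with
\begin{equation}\label{eq:output}
S(y)\succ0,\qquad b^\top y\le\OPT+\epsilon,\qquad
\sum_i|\ip{A_i}X-b_i|\le\epsilon,\qquad\ip CX\ge\OPT-\epsilon
\end{equation}
in expected time $\Ot(\TN+n^3+m^2n)$. For $m=O(n)$, this is $\Ot(\Tmat(n,n,n^2))$.
\end{theorem}

In this statement $\Ot$ hides powers of $\log n$ and one logarithm of $1/\epsilon$, $R$, $1/\rho$ and the input magnitudes.

\subsection{Comparison of running times}

Uzna\'nski~\cite{Uzn26}, extending the bound $\omega\le9/4$ of~\cite{Ope26}, proved
\begin{equation}\label{eq:rect}
\Tmat(d,d,d^k)\le d^{\,k+1+1/(4k)+o(1)}\qquad(k\ge1/2).
\end{equation}
Table~\ref{tab:times} lists the resulting running times for $m=\Theta(n)$. Unlike the other entries in the table, ours consists of a single matrix multiplication exponent. It becomes $n^{3+o(1)}$, which is almost the size of the input, as soon as $\Tmat(n,n,n^2)=n^{3+o(1)}$. In particular this happens if $\omega=2$.

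\begin{table}[ht]
\centering
\begin{tabular}{@{}llc@{}}
\toprule
Year & Reference & Total cost for $m=\Theta(n)$\\
\midrule
2015 & Lee--Sidford--Wong~\cite{LSW15} (cutting planes) & $n^4$\\
2020 & Jiang et al.~\cite{JKLPS20} & $n^{3.5}$\\
2026 & Song--Zhang~\cite{SZ26} & $n^{3.5}$\\
2026 & \cite{SDP26} & $n^{3.25}$\\
\midrule
This work & Theorem~\ref{thm:solver} & $\Tmat(n,n,n^2)\le n^{3.125}$\\
\bottomrule
\end{tabular}
\caption{High-accuracy solvers for dense SDPs, up to factors $n^{o(1)}\operatorname{polylog}(1/\epsilon)$.}
\label{tab:times}
\end{table}

For $m=n^a$, the terms $n^3+m^2n$ are at most the bound on $\TN$ given by~\eqref{eq:rect} whenever $0.87\le a\le1.17$. Theorem~\ref{thm:intro} improves the bound $n^\omega+n^2m^{3/2}$ of~\cite{SZ26} for all $2/3<a\le1$. It does not settle the corresponding question when $m$ is much smaller or much larger than $n$.

\subsection{Technical overview}

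\paragraph{Long steps by mirror descent.} Each phase halves the path parameter. After scaling, the next central point is a pair $S_*$, $X_*=S_*^{-1}$ for which we know $(\Id-P)S_*$ and $PX_*$, where $P$ projects onto the span $L$ of the constraint matrices. We measure a guess $S$ by
\[
\Phi(S):=\ip S{X_*}+\ip{S^{-1}}{S_*}-2n,
\]
a divergence also used in Permenter's geodesic IPM~\cite{Per23}. Initially $\Phi(I)=O(n)$, so it suffices to halve $\Phi$ and rescale $O(\log n)$ times. For $S=e^V$, $X=e^{-V}$ and $G=(\Id-P)(S-S_*)-P(X-X_*)$, one has
\begin{equation}\label{eq:ideal}
\ip{(S-X)-(S_*-X_*)}G=\|G\|_F^2+\Phi(S).
\end{equation}
Hence $\Ot(n)$ mirror descent steps $V\gets V-\eta G$ with $\eta\approx1/n$ halve $\Phi$. Taking long steps and recentering by a sampled mirror descent is the plan followed for LPs in~\cite{LP26}, and the mirror map is the spectral hypentropy of~\cite{GHS20}.

\paragraph{The obstacle.} With $m=n$, a step may read only $\Ot(n^2)$ input entries, and it needs $P(S+X)$. Let $B_1,\dots,B_m$ be an orthonormal basis of $L$. We can afford only a few coefficients $\ip{B_i}{S+X}$, and the variance of sampling them is governed by $\sum_iB_i^2$. This is the matrix sum of squares on which the barrier of~\cite{SZ26} is built. For an LP it is the diagonal matrix of leverage scores and is at most $I$. For $B_i=(e_1e_{i+1}^\top+e_{i+1}e_1^\top)/\sqrt2$ its norm is $m/2$, and no element of $L$ is flat. We overcome this in three steps.

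\paragraph{A rough estimate from a damped tree.} We arrange the steps as the leaves of a binary tree. At a node with $q$ leaves, we update an estimate of $P(S+X)$ from $\Ot(qm)$ entries of the change in $S+X$. This works only if the iterates do not oscillate. Each node therefore pulls its output slightly back toward its earlier iterates. Over the whole tree this costs a constant factor of progress, and the gain from convexity pays for all estimation errors. The nested estimate resembles~\cite{ZXG18} and the maintenance in~\cite{SZ26}. The pull-back resembles the Lookahead method~\cite{ZLBH19}, and its use as damping at every time scale is inspired by the multipliers of Zames and Falb~\cite{ZF68}.

\paragraph{Cancelling the bias.} A stale estimate is biased, and the bias is paired with $S-S_*$, whose norm can be of order $n$. Removing it inside~\eqref{eq:ideal} would require the orthogonal projection $P$ again. Instead we run a second copy $S'$ of the slack, which is not tied to a primal variable. Since $S'-S_*$ stays near $L$, the bias can be cancelled in the update of $S'$ by \emph{any} small matrix that has the right inner products with $L$.

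\paragraph{Flat or sparse atoms.} This freedom lets us replace $P$ by an oblique map. We remove the few directions in which $\sum_iB_i^2$ is large. What remains can be represented by flat matrices. What was removed lives in at most half of the rows and columns, and we recurse on it.

\subsection{Organization}
Part~\ref{part:geo} proves the decomposition. In Part~\ref{part:alg}, Section~\ref{sec:main} states the guarantee for halving $\Phi$, Sections~\ref{sec:prelim2}--\ref{sec:proof} prove it, and Section~\ref{sec:together} derives the solver.

\part{The flat--sparse decomposition}\label{part:geo}

\section{The main geometric result}

Throughout the paper, $\ell:=\lceil\log_2n\rceil+1$ and $\kappa:=\ell^2+1$.

\begin{theorem}[Flat--sparse decomposition]\label{thm:flat}
Let $B_1,\dots,B_m\in\Sym^n$ be orthonormal. In $\Ot(\TN+n^3)$ operations one can compute an orthogonal matrix $O$ and $O(m\ell^2)$ triples $(F_\alpha,F'_\alpha,p_\alpha)\in\Sym^n\times\Sym^n\times(0,1]$ with the following properties, where $L:=\operatorname{span}\{OB_iO^\top\}$.
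\begin{itemize}
\item[(a)] Every $H\in L$ satisfies $H=\sum_\alpha\ip H{F_\alpha}F'_\alpha$.
\item[(b)] $\|F'_\alpha\|_F\le1$ for all $\alpha$, and $\|\sum_\alpha c_\alpha F_\alpha\|_F^2\le\kappa\|c\|_2^2$ for all $c$.
\item[(c)] $p_\alpha\bigl(\nnz(F_\alpha)+\nnz(F'_\alpha)\bigr)=O(n\ell^2)$ for all $\alpha$.
\item[(d)] With probability at least $1-n^{-2}$, $\|F_\alpha\|_\op^2\le p_\alpha$ for all $\alpha$.
\end{itemize}
\end{theorem}

\section{Preliminaries for the decomposition}

\paragraph{Notation.} We write $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms of a matrix, $\nnz$ for its number of nonzero entries, and $\oplus$ for a block-diagonal sum. From now on $\Ot$ hides only powers of $\log n$. Linear independence gives $m\le n^2$. We assume that $n$ exceeds an absolute constant. This is no loss, since the data can be padded to $A_i\oplus0$ and $C\oplus(-\rho I)$.

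\paragraph{Arithmetic model.} As in~\cite{SZ26,SDP26}, we count exact real arithmetic operations, comparisons and square roots, and we do not bound bit complexity. A Gaussian sample or a biased coin costs one operation. As usual, $\Tmat$ is monotone, subadditive in each argument and symmetric up to constants, it is at least the size of the matrices, and $\Tmat(d,d,d)/d^2$ is nondecreasing. A Cholesky factorization of order $d$ then costs $\Ot(\Tmat(d,d,d))$. Thus $m$ independent matrices in $\Sym^n$ can be scaled by a congruence and orthonormalized in $\Ot(\TN)$ operations.

\paragraph{Pencils.} A \emph{pencil} is a linear map $\mathcal F:\R^m\to\Sym^n$. Its \emph{columns} are $F_a:=\mathcal Fe_a$, and $\|\mathcal F\|$ is its norm from $\ell_2$ to the Frobenius norm. Put
\[
\Lambda(\mathcal F):=\sum_aF_a^2,\qquad\mathcal K_{\mathcal F}:=\Id-\mathcal F\mathcal F^* .
\]
If $\|\mathcal F\|\le1$, then $\tr\Lambda(\mathcal F)\le m$ and $\mathcal K_{\mathcal F}$ is a contraction of $\Sym^n$. For a subspace $U\subseteq\R^n$, let
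\[
\mathcal C(U):=\{B\in\Sym^n:x^\top By=0\text{ for all }x,y\perp U\}.
\]
If $U$ is spanned by $d$ coordinate vectors, every matrix in $\mathcal C(U)$ has at most $2dn$ nonzero entries.

\begin{fact}[Rademacher series~{\cite[Theorem~4.1]{Tro12}}]\label{fact:rad}
For independent uniform signs $\varepsilon_a$,
$\Pr[\|\sum_a\varepsilon_aF_a\|_\op\ge t]\le2n\exp\bigl(-t^2/(2\|\Lambda(\mathcal F)\|_\op)\bigr)$.
\end{fact}

\section{Construction of the decomposition}

\subsection{One stage}

A stage uses pencils with a small sum of squares to push a given pencil into fewer rows and columns.

\begin{lemma}[One stage]\label{lem:stage}
Let $\mathcal M$ be a pencil with $\|\mathcal M\|\le1$ and range in $\mathcal C(U)$, and let $0<d\le n$. In $\Ot(\TN+n^3)$ operations one can compute a subspace $U^+$ with $\dim U^+\le d/2$ and pencils $\mathcal F_0,\dots,\mathcal F_{\ell-1}$ with the following properties.
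\begin{itemize}
\item[(a)] $\|\mathcal F_i\|\le1$, $\|\Lambda(\mathcal F_i)\|_\op\le4\ell m/d$, and $\mathcal F_i$ has range in $\mathcal C(U+U^+)$.
\item[(b)] $\mathcal K_{\mathcal F_{\ell-1}}\cdots\mathcal K_{\mathcal F_0}\mathcal M=\mathcal M^++\mathcal E$, where $\|\mathcal E\|\le2^{-\ell}$, $\|\mathcal M^+\|\le1$, and $\mathcal M^+$ has range in $\mathcal C(U^+)$.
\end{itemize}
\end{lemma}
\begin{proof}
We alternate between removing heavy directions and halving the part of the pencil that avoids them. Start with $\mathcal M_0:=\mathcal M$ and $W_0:=\{0\}$. Let $\Pi_i$ project onto $W_i^\perp$, and let $\mathcal Q_i(B):=\Pi_iB\Pi_i$. The map $\mathcal Q_i$ is an orthogonal projection of $\Sym^n$ with kernel $\mathcal C(W_i)$. We maintain $\|\mathcal Q_i\mathcal M_i\|\le2^{-i}$.

\emph{Removing heavy directions.} The matrix $\Lambda_i:=\Lambda(2^i\mathcal Q_i\mathcal M_i)$ is positive semidefinite, is supported on $W_i^\perp$, and has trace at most $m$. Put $\lambda:=2\ell m/d$. Choose an orthonormal basis of $W_i^\perp$ in which the off-diagonal part of $\Lambda_i$ has Frobenius norm at most $\lambda$. Obtain $W_{i+1}$ from $W_i$ by adding the basis vectors whose diagonal entry exceeds $\lambda$. There are at most $m/\lambda=d/(2\ell)$ of them. Define
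\[
\mathcal F_i:=2^i\mathcal Q_{i+1}\mathcal M_i,\qquad\mathcal M_{i+1}:=\mathcal K_{\mathcal F_i}\mathcal M_i .
\]
Since $\mathcal Q_{i+1}=\mathcal Q_{i+1}\mathcal Q_i$, we have $\|\mathcal F_i\|\le1$. Since $(\Pi B\Pi)^2\preceq\Pi B^2\Pi$ for every orthogonal projection $\Pi$, we have $\Lambda(\mathcal F_i)\preceq\Pi_{i+1}\Lambda_i\Pi_{i+1}\preceq2\lambda I$.

\emph{Halving.} The range of $\mathcal F_i$ lies in that of $\mathcal Q_{i+1}$, so $\mathcal Q_{i+1}$ commutes with $\mathcal K_{\mathcal F_i}$. Hence
\[
\mathcal Q_{i+1}\mathcal M_{i+1}=2^{-i}(\Id-\mathcal F_i\mathcal F_i^*)\mathcal F_i .
\]
The norm of this pencil is at most $2^{-i}\max_{0\le s\le1}s(1-s^2)\le2^{-i-1}$, which restores the invariant.

\emph{Conclusion.} Take $U^+:=W_\ell$, $\mathcal E:=\mathcal Q_\ell\mathcal M_\ell$ and $\mathcal M^+:=(\Id-\mathcal Q_\ell)\mathcal M_\ell$. Part~(b) follows because $\|\mathcal M_\ell\|\le1$. Each $\Pi_i$ fixes the vectors orthogonal to $U+U^+$, so each $\mathcal Q_i$ preserves $\mathcal C(U+U^+)$. By induction, all $\mathcal M_i$ and $\mathcal F_i$ have range in this space.

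\emph{Cost.} Applying $\mathcal Q_i$ or $\mathcal K_{\mathcal F_i}$ to a pencil, or forming $\Lambda_i$, costs $O(\TN)$. The basis is found by Jacobi's method. A rotation that annihilates the largest off-diagonal entry multiplies the squared off-diagonal norm by at most $1-n^{-2}$, and it costs $\Ot(n)$ with a heap. As $\lambda\ge m/n$, it suffices to make $O(n^2\log n)$ rotations.
\end{proof}

\subsection{Proof of the main geometric result}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
We run $\ell$ stages, expand the product of their contractions, and mix the columns by random signs. Append zero matrices so that $m$ is a power of two. Let $\mathcal B$ be the pencil with columns $B_i$, so that $\mathcal B\mathcal B^*$ projects onto their span.

\emph{The stages.} Start from $\mathcal B$ and $U_0:=\R^n$. Stage $j=0,\dots,\ell-1$ applies Lemma~\ref{lem:stage} with $d_j:=n/2^j$ and passes $\mathcal M^+$ and $U_{j+1}:=U^+$ to the next stage. Then $\dim U_j\le d_j$. Since $d_\ell<1$, the last pencil $\mathcal M^+$ is zero. List all pencils produced, in order, as $\mathcal F_1,\dots,\mathcal F_K$ with $K=\ell^2$, and write $\mathcal K_s:=\mathcal K_{\mathcal F_s}$. Later contractions do not enlarge the errors $\mathcal E$, so
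\[
\|\mathcal K_K\cdots\mathcal K_1\mathcal B\|\le\ell2^{-\ell}\le n^{-1/2}.
\]

\emph{The expansion.} Define
\[
\mathcal F'_s:=\mathcal K_K\cdots\mathcal K_{s+1}\mathcal F_s\quad(1\le s\le K),\qquad
\mathcal F_0:=n^{-1/2}\mathcal B,\qquad
\mathcal F'_0:=n^{1/2}\mathcal K_K\cdots\mathcal K_1\mathcal B .
\]
All these pencils have norm at most one. Telescoping gives $\Id=\mathcal K_K\cdots\mathcal K_1+\sum_{s=1}^K\mathcal F'_s\mathcal F_s^*$. Hence $\sum_{s=0}^K\mathcal F'_s\mathcal F_s^*H=H$ whenever $\mathcal B\mathcal B^*H=H$.

Let $\Omega$ be the normalized $m\times m$ Hadamard matrix with its rows multiplied by independent uniform signs. The pairs $(F_\alpha,F'_\alpha)$ are the corresponding columns of $\mathcal F_s\Omega$ and $\mathcal F'_s\Omega$ for $0\le s\le K$. Part~(a) holds because $\Omega$ is orthogonal. Part~(b) follows from the Cauchy--Schwarz inequality over the $\kappa$ pencils.

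\emph{Sparsity.} The subspaces $\widehat U_j:=U_j+\dots+U_\ell$ are nested, and $\dim\widehat U_j\le2d_j$. If $\mathcal F_s$ comes from stage $j$, then it and all later pencils have range in $\mathcal C(\widehat U_j)$, and therefore so does $\mathcal F'_s$. Choose $O$ so that every $O\widehat U_j$ is spanned by coordinate vectors, and conjugate all matrices by $O$. An atom of stage $j$ then has at most $4d_jn$ nonzero entries.

\emph{Flatness.} A column of $\mathcal F_s\Omega$ is $m^{-1/2}$ times a Rademacher series in the columns of $\mathcal F_s$. By Fact~\ref{fact:rad}, Lemma~\ref{lem:stage}(a) and a union bound, with probability $1-n^{-2}$ every atom of every stage $j$ satisfies $\|F_\alpha\|_\op^2\le C_1\ell^2/d_j$, where $C_1$ is an absolute constant. Set $p_\alpha:=\min\{1,C_1\ell^2/d_j\}$ for these atoms. For $s=0$ set $p_\alpha:=1/n$, which is at least $\|F_\alpha\|_F^2$. This proves Parts~(c) and~(d). The construction uses $O(\ell^4)$ further operations on pencils, each of cost $O(\TN)$.
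\end{proof}

\part{The randomized algorithm}\label{part:alg}

\section{The main algorithmic result}\label{sec:main}

The core of the solver works in one fixed scaling. Let $B_1,\dots,B_m\in\Sym^n$ be orthonormal, with pencil $\mathcal B$, span $L$ and projection $P:=\mathcal B\mathcal B^*$. Let $S_*\succ0$ be unknown, and put $X_*:=S_*^{-1}$. For $S\succ0$, define
\[
\Phi(S):=\ip S{X_*}+\ip{S^{-1}}{S_*}-2n=\sum_\lambda(\lambda+\lambda^{-1}-2)\ge0,
\]
where $\lambda$ runs over the eigenvalues of $S^{-1}S_*$.

\begin{theorem}[Halving the divergence]\label{thm:halve}
Given $B_1,\dots,B_m$, $(\Id-P)S_*$ and $PX_*$, Algorithm~\ref{alg:halve} returns a matrix $S$ after $\Ot(\TN+n^3+m^2n)$ operations in expectation. If $\Phi(I)\le\Delta$ and $1/6\le\Delta\le18n$, then $S\succ0$ and $\Phi(S)\le\Delta/2$ with probability at least $1-1/(4\ell)$.
\end{theorem}

The hypothesis on $\Phi(I)$ is assumed in Sections~\ref{sec:alg}--\ref{sec:proof}, but none of the cost bounds uses it.

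\section{Preliminaries for the randomized algorithm}\label{sec:prelim2}

\begin{fact}[Matrix functions]\label{fact:matrix}
Let $A,B$ be symmetric.
\begin{itemize}
\item[(a)] If $a|x-y|\le|f(x)-f(y)|\le a'|x-y|$ on an interval containing both spectra, then $a\|A-B\|_F\le\|f(A)-f(B)\|_F\le a'\|A-B\|_F$.
\item[(b)] The map $A\mapsto\tr e^A$ is convex and monotone, and $\tr e^{A+B}\le\tr[e^Ae^B]$ (Golden--Thompson).
\item[(c)] For independent bounded random symmetric matrices $Y_k$, Lieb's theorem gives $\E\tr\exp(A+\sum_kY_k)\le\tr\exp(A+\sum_k\log\E e^{Y_k})$~\cite[Lemma~3.4]{Tro12}.
\end{itemize}
\end{fact}

\begin{fact}[Gaussian sketches]\label{fact:sketch}\leavevmode
\begin{itemize}
\item[(a)] For $M\succeq0$, the average of $z^\top Mz$ over $O(\log n)$ independent standard Gaussian vectors $z$ lies in $[0.9\tr M,1.1\tr M]$ with probability at least $1-n^{-10}$~\cite{AT11}.
\item[(b)] For $Y\in\Sym^n$ and an integer $q\ge1$, one can use $O(q)$ products of $Y$ with vectors and $O(n^2q)$ further operations to find a symmetric $\widehat Y$, factored with rank $O(q)$, such that $\|\widehat Y\|_F\le\|Y\|_F$ and $\E\|\widehat Y-Y\|_F^2\le4\|Y\|_1^2/q$.
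\end{itemize}
\end{fact}
For Part~(b), take $\widehat Y=Y$ if $2q+3\ge n$. Otherwise let $\Pi$ project onto the images under $Y$ of $2q+3$ Gaussian vectors, and take $\widehat Y=\Pi Y\Pi$. The proof of~\cite[Theorem~10.5]{HMT11} gives $\E\|(I-\Pi)Y\|_F^2\le2\sum_{j>q+1}\sigma_j(Y)^2\le2\|Y\|_1^2/q$, and $\|Y-\widehat Y\|_F^2\le2\|(I-\Pi)Y\|_F^2$.

We also need a version of the classical rational approximation of the square root.

\begin{lemma}[Rational square root]\label{lem:sqrt}
There are $O(\ell^2)$ explicit positive numbers $w_k,t_k$ such that $\varphi(z):=\sum_kw_k\frac{z^2+4}{z^2+4+t_k}$ satisfies
\[
z^2+4\le\varphi(z)^2\le z^2+4+4n^{-2}\quad\text{and}\quad|\varphi'(z)|\le3\qquad\text{for }|z|\le n^2 .
\]
\end{lemma}
\begin{proof}
Put $x:=z^2+4$ and $s:=1/\log n$. The Fourier transform of $\sech$ is $\pi\sech(\pi\xi/2)$, so Poisson summation gives
\[
\frac{2s}\pi\sum_{k\in\mathbb Z}\frac{e^{ks}\sqrt x}{x+e^{2ks}}
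=\frac s\pi\sum_{k\in\mathbb Z}\sech\bigl(ks-\tfrac12\log x\bigr)=1+O(n^{-9}).
\]
Keep the terms with $|ks|\le12\log n$, and round the coefficients to relative accuracy $n^{-9}$. The error is still $O(n^{-9})$. After multiplying the weights by $1+n^{-8}$, we have $1\le\varphi(z)/\sqrt x\le1+2n^{-8}$, which gives the first claim. Differentiating term by term gives $|\varphi'(z)|\le2|z|\varphi(z)/x\le3$.
\end{proof}

\section{The algorithm and its data structure}\label{sec:alg}

The algorithm first applies Theorem~\ref{thm:flat} and conjugates its input by $O$. We work in these coordinates from now on.

\subsection{States and the potential}

A \emph{state} is a matrix $V=V^{(1)}\oplus V^{(2)}$ with two blocks in $\Sym^n$. The first block represents a primal--dual pair, and the second represents the extra copy of the slack. Define
\[
\psi(V):=\tr[e^V+e^{-V}],\qquad\nabla\psi(V)=2\sinh V,\qquad Z_*:=(S_*-X_*)\oplus(S_*-I).
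\]
Let $V_*$ solve $\nabla\psi(V_*)=Z_*$. The potential is the convex function
\[
\Psi(V):=\psi(V)-\psi(V_*)-\ip{Z_*}{V-V_*}\ge0 .
\]
A state is \emph{admissible} if $\psi(V)\le\Gamma:=1000\,n\log n$. Admissible states form a convex set that contains $0$. They satisfy $\|V\|_\op\le\log\Gamma$ and $\|\nabla\psi(V)\|_1\le\Gamma$.

\begin{lemma}[Properties of the potential]\label{lem:pot}
Let $V,V_0,V_1$ be admissible.
\begin{itemize}
\item[(a)] $\|Z_*\|_1\le40n$ and $\Psi(0)=O(\ell\Delta)$.
\item[(b)] If $\|E\|_\op\le1$, then $\psi(V+E)\le\psi(V)+\ip{\nabla\psi(V)}E+\Gamma\|E\|_\op^2$.
\item[(c)] With $Y:=\nabla\psi(V_1)-\nabla\psi(V_0)$,
\[
\Psi\Bigl(\frac{V_0+V_1}2\Bigr)\le\frac{\Psi(V_0)+\Psi(V_1)}2-\frac{\|Y\|_1^2}{16\Gamma}.
\]
\item[(d)] $\Psi(V_1)-\Psi(V_0)\le2\Gamma$. Every state $U$ with $\psi(U)\ge\Gamma/3$ has $\Psi(U)\ge\Psi(0)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Part (a).} The eigenvalues $\lambda$ of $S_*$ satisfy $\sum(\lambda+\lambda^{-1})\le20n$ and $|\lambda-1|\le|\lambda-\lambda^{-1}|$. This bounds $\|Z_*\|_1$. An eigenvalue $v$ of $V_*$ contributes
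\[
2v\sinh v-(2\cosh v-2)\le(1+|v|)(2\cosh v-2)
\]
to $\Psi(0)$, where we used $v\coth(v/2)\le2+|v|$. In the first block $v=\log\lambda$, so this block contributes at most $(1+\log(20n))\Delta$. The second block contributes no more, because the left side increases with $|v|$.

\emph{Part (b).} Apply the Golden--Thompson inequality and $e^{\pm E}\preceq I\pm E+E^2$.

\emph{Part (c).} Let $E:=\frac{\|Y\|_1}{4\Gamma}\operatorname{sign}(Y)$, so that $\|E\|_\op\le1/2$. By convexity and Part~(b),
\[
\psi\Bigl(\frac{V_0+V_1}2\Bigr)\le\frac{\psi(V_0+E)+\psi(V_1-E)}2
\le\frac{\psi(V_0)+\psi(V_1)}2-\frac{\|Y\|_1^2}{8\Gamma}+\frac{\|Y\|_1^2}{16\Gamma}.
\]
The claim follows because $\Psi-\psi$ is affine.

\emph{Part (d).} Every state satisfies $|\ip{Z_*}U|\le40n\log\psi(U)$, which is at most $\Gamma/2$ for admissible states. This gives the first claim. Also, $\Psi(U)-\Psi(0)\ge x-40n\log x-4n$ with $x=\psi(U)$, and this is nonnegative for $x\ge\Gamma/3$.
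\end{proof}

\subsection{Snapshots}

We cannot afford to evaluate $\nabla\psi(V)$ or to apply $P$ at every step. The steps use the following approximate record instead.

\begin{definition}[Snapshot]
A \emph{snapshot} $\mathcal D$ consists of a symmetric matrix $Z=Z^{(1)}\oplus Z^{(2)}$ with $\|Z\|_\op\le n^2$ and a matrix $\widetilde Q\in\Sym^n$. It also stores the vector $a:=\mathcal B^*\widetilde Q$, the resolvents $((Z^{(1)})^2+(4+t_k)I)^{-1}$, and the matrices
\[
S:=\frac{\varphi(Z^{(1)})+Z^{(1)}}2,\qquad X:=\frac{\varphi(Z^{(1)})-Z^{(1)}}2,\qquad S':=I+Z^{(2)},\qquad Q:=S+X+S'.
\]
With $c_\alpha:=\ip{F'_\alpha}{Q-\widetilde Q}$, its \emph{error} at a state $V$ is
\[
e(V,\mathcal D):=(Z-\nabla\psi(V),\,c),\qquad\|e\|^2:=\|Z-\nabla\psi(V)\|_F^2+\|c\|_2^2 .
\]
\end{definition}

By Lemma~\ref{lem:sqrt}, the commuting matrices $S$ and $X$ are positive definite, and
\begin{equation}\label{eq:almostinverse}
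X\succeq S^{-1},\qquad\ip SX\le n+1/n .
\end{equation}
The initial snapshot has $Z=0$ and $\widetilde Q=Q$. Its error at the state $0$ is zero.

\subsection{The recursion}

Let $C_0$ be a sufficiently large absolute constant, and let $h$ be the least integer with $N:=2^h\ge C_0n\ell^7$. Then $h\le2\ell$. Set
\begin{equation}\label{eq:params}
\gamma:=\frac1{2h},\qquad\eta:=\frac1{2^{14}\kappa h^2\Gamma}.
\end{equation}

\begin{algorithm}[ht]
\caption{Halving the divergence}\label{alg:halve}
\begin{algorithmic}[1]
\Procedure{Halve}{$B_1,\dots,B_m,(\Id-P)S_*,PX_*$}
\State Compute the decomposition of Theorem~\ref{thm:flat}, and conjugate the input by $O$.
\State For each of the $N$ steps, draw $O(\log n)$ Gaussian vectors $z$ and compute all $B_iz$.\label{ln:pre}
\State Run $\Call{Descend}{h,0,\text{initial snapshot}}$.
\State \Return $O^\top SO$, where $S$ belongs to the snapshot of a uniformly random step.
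\EndProcedure
\Procedure{Descend}{$j,V_0,\mathcal D_0$}
\State If $j=0$, \Return $\Call{Step}{V_0,\mathcal D_0}$. \Comment{Section~\ref{sec:step}}
\State $V_1\gets\Call{Descend}{j-1,V_0,\mathcal D_0}$
\State $\mathcal D_1\gets\Call{Refresh}{\mathcal D_0,V_0,V_1,2^j}$ \Comment{Section~\ref{sec:refresh}}
\State $V_2\gets\Call{Descend}{j-1,V_1,\mathcal D_1}$
\State \Return $\gamma\,(V_0+V_1)/2+(1-\gamma)V_2$ \Comment{pull-back}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees of the procedures}

The procedure \textsc{Step} makes $2n+1$ estimates by Fact~\ref{fact:sketch}(a). We analyze an \emph{idealized run}, in which Theorem~\ref{thm:flat}(d) holds and any estimate that misses its tolerance is replaced by the exact value. The actual and idealized runs can be coupled to agree with probability at least $1-1/n$. Expectations in the next two theorems are conditional on the history before the call.

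\begin{theorem}[One step]\label{thm:step}
The procedure $\textsc{Step}(V,\mathcal D)$ uses $\Ot(n^2+mn)$ operations in expectation. In the idealized run, if $V$ is admissible, then so is the output $V^+$, and
\[
\E[\Psi(V)-\Psi(V^+)]\ge\eta\bigl(\Phi(S)-1/n-4\kappa\|e(V,\mathcal D)\|^2\bigr).
\]
\end{theorem}

\begin{theorem}[Snapshot maintenance]\label{thm:refresh}
For $1\le q\le N$, the procedure $\textsc{Refresh}(\mathcal D_0,V_0,V_1,q)$ uses $\Ot(q(n^2+m^2))$ operations in expectation. Suppose that $V_0,V_1$ are admissible and that the matrix $Z_0$ of $\mathcal D_0$ has $\|Z_0\|_\op\le n^2-4\Gamma$. Then the output $\mathcal D_1$ is a snapshot with $\|Z_1-Z_0\|_F\le4\Gamma$, and
\[
\E\|e(V_1,\mathcal D_1)-e(V_0,\mathcal D_0)\|^2\le\frac{100}q\,\|\nabla\psi(V_1)-\nabla\psi(V_0)\|_1^2 .
\]
\end{theorem}

\section{The stochastic step}\label{sec:step}

\subsection{The direction}

A snapshot determines the matrix
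\[
T:=(\Id-P)S_*-\tfrac12PX_*+\tfrac12\mathcal Ba ,
\]
any entry of which can be computed in $O(m)$ operations. Define
\[
r_1:=S-T,\qquad r_2:=S'-T,\qquad\Xi:=\sum_\alpha c_\alpha F_\alpha,\qquad G:=r_1\oplus(r_2-\Xi).
\]
The algorithm only samples from these matrices and never forms them. The next lemma replaces~\eqref{eq:ideal}. Its point is that the error of $\widetilde Q$ is paired only with a residual, and never with $S-S_*$.

\begin{lemma}[Progress of the direction]\label{lem:progress}
Every snapshot satisfies
\[
\ip{Z-Z_*}G\ge\Phi(S)-1/n+\|r_1\|_F^2+\|r_2\|_F^2-\ip{r_2}\Xi .
\]
\end{lemma}
\begin{proof}
We expand both blocks around $T$ and show that the terms involving $T-S_*$ cancel. Put $Q_*:=2S_*+X_*$ and
\[
H:=T-S_*=\tfrac12P(\widetilde Q-Q_*)\in L .
\]
Write $\delta_S:=S-S_*=r_1+H$ and $\delta_X:=X-X_*$. Then $Z-Z_*=(\delta_S-\delta_X)\oplus(r_2+H)$, and
\begin{align*}
\ip{\delta_S-\delta_X}{r_1}&=\|r_1\|_F^2-\ip{\delta_X}{\delta_S}+\ip H{r_1+\delta_X},\\
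\ip{r_2+H}{r_2-\Xi}&=\|r_2\|_F^2-\ip{r_2}\Xi+\ip H{r_2-\Xi}.
\end{align*}
We have $r_1+r_2+\delta_X=Q-Q_*-2H$ and $2\ip HH=\ip H{\widetilde Q-Q_*}$. The last terms of the two lines therefore add up to $\ip H{Q-\widetilde Q}-\ip H\Xi$. This is zero, because Theorem~\ref{thm:flat}(a) gives
\[
\ip H\Xi=\sum_\alpha\ip H{F_\alpha}\ip{F'_\alpha}{Q-\widetilde Q}=\ip H{Q-\widetilde Q}.
\]
Finally, \eqref{eq:almostinverse} gives $-\ip{\delta_X}{\delta_S}=\ip S{X_*}+\ip X{S_*}-\ip SX-n\ge\Phi(S)-1/n$.
\end{proof}

\subsection{The procedure}

We write $G=\sum_\beta G_\beta$. Each term has a probability $p_\beta$, a bound $g_\beta$ and an orthogonal projection $\Pi_\beta$ with $-g_\beta\Pi_\beta\preceq G_\beta\preceq g_\beta\Pi_\beta$.

\emph{Entries of the residuals.} For $r\in\{r_1,r_2\}$, compute $rz$ for the Gaussian vectors assigned to this step in Line~\ref{ln:pre}. They are independent of $r$. By Fact~\ref{fact:sketch}(a), they estimate the squared norms of all rows of $r$. Normalizing the estimates gives a probability vector $\pi$ with $\pi_i\ge\sum_jr_{ij}^2/(2\|r\|_F^2)$. If $r=0$, any $\pi$ will do. For $i\le j$, one term consists of the entries $(i,j)$ and $(j,i)$ of $r$, placed in the block of $r$. It has $p_\beta:=\max\{\pi_i,\pi_j\}$ and $g_\beta:=|r_{ij}|$, and $\Pi_\beta$ projects onto coordinates $i,j$ of that block. Terms with $p_\beta=0$ vanish and are omitted.

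\emph{Atoms.} For each $\alpha$, the term $0\oplus(-c_\alpha F_\alpha)$ has probability $p_\alpha$, bound $|c_\alpha|\sqrt{p_\alpha}$ and projection $I$. The bound is valid by Theorem~\ref{thm:flat}(d).

\emph{The update.} Draw independent $\xi_\beta\in\{0,1\}$ with means $p_\beta$, and evaluate only the terms with $\xi_\beta=1$. Discard those that are too large, and set
\[
U:=V+\sum_\beta Y_\beta,\qquad Y_\beta:=-\frac{\eta\,\xi_\beta}{p_\beta}\,\mathbf 1[\eta g_\beta\le p_\beta]\,G_\beta .
\]

\emph{The reset.} Let $f$ be a Taylor polynomial of $2\cosh$ of degree $O(\log n)$ with $f\ge0.9\cdot2\cosh$ on $[-\log\Gamma,\log\Gamma]$. It is positive, even and increasing in $|x|$, so $0.9\min\{\psi(U),\Gamma\}\le\tr f(U)\le\psi(U)$. Estimate $\tr f(U)$ by Fact~\ref{fact:sketch}(a) with new Gaussian vectors. Return $V^+:=0$ if the estimate is at least $\Gamma/2$, and $V^+:=U$ otherwise.

In the idealized run, a reset always occurs if $\psi(U)>\Gamma$ and never occurs if $\psi(U)<\Gamma/3$. Thus $V^+$ is admissible, and $\Psi(V^+)\le\Psi(U)$ by Lemma~\ref{lem:pot}(d).

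\subsection{Analysis of one step}

Put $u^2:=\|r_1\|_F^2+\|r_2\|_F^2$, $e:=e(V,\mathcal D)$ and $\sigma^2:=2u^2+2\kappa\|e\|^2$. The entry terms of $r$ contribute a diagonal matrix to $\sum_\beta g_\beta^2\Pi_\beta/p_\beta$, whose $i$th entry is at most $\sum_jr_{ij}^2/\pi_i\le2\|r\|_F^2$. The atoms contribute $\|c\|_2^2I$. Together with Theorem~\ref{thm:flat}(b), this gives
\begin{equation}\label{eq:variance}
\sum_\beta\frac{g_\beta^2}{p_\beta}\Pi_\beta\preceq\sigma^2I,\qquad
\|\Xi\|_F\le\sqrt\kappa\,\|e\|,\qquad
\|G\|_F\le u+\sqrt\kappa\,\|e\|\le\sigma .
\end{equation}

\begin{lemma}[Cost of sampling]\label{lem:noise}
In the idealized run, if $V$ is admissible, then
\[
\E\Psi(V^+)\le\Psi(V)-\eta\ip{\nabla\psi(V)-Z_*}G+8\Gamma\eta^2\sigma^2 .
\]
\end{lemma}
\begin{proof}
Condition on the probabilities $p_\beta$. If $\eta\sigma>1$, then $\Psi(V^+)-\Psi(V)\le2\Gamma$ by Lemma~\ref{lem:pot}(d), and $\eta\ip{\nabla\psi(V)-Z_*}G\le2\Gamma\eta\sigma$. The claim follows. Now let $\eta\sigma\le1$. It suffices to bound $\E\Psi(U)$.

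\emph{The exponential part.} Every term satisfies
\[
\log\E e^{\pm Y_\beta}\preceq\mp\eta G_\beta+\eta^2g_\beta^2\Pi_\beta/p_\beta .
\]
If $\eta g_\beta\le p_\beta$, then $\|Y_\beta\|_\op\le1$, and we use $e^{\pm Y}\preceq I\pm Y+Y^2$, $G_\beta^2\preceq g_\beta^2\Pi_\beta$ and $\log M\preceq M-I$. Otherwise the left side is zero, and
\begin{equation}\label{eq:clip}
\pm\eta G_\beta\preceq\eta g_\beta\Pi_\beta\preceq\eta^2g_\beta^2\Pi_\beta/p_\beta .
\end{equation}
Fact~\ref{fact:matrix} and~\eqref{eq:variance} now give $\E\psi(U)\le e^{\eta^2\sigma^2}\psi(V-\eta G)$. By Lemma~\ref{lem:pot}(b),
\[
\psi(V-\eta G)\le\psi(V)-\eta\ip{\nabla\psi(V)}G+\Gamma\eta^2\sigma^2\le3\Gamma .
\]
Since $e^x\le1+2x$ on $[0,1]$, we obtain $\E\psi(U)\le\psi(V)-\eta\ip{\nabla\psi(V)}G+7\Gamma\eta^2\sigma^2$.

\emph{The linear part.} The matrix $\E U-(V-\eta G)$ is $\eta$ times the sum of the discarded terms. By~\eqref{eq:clip} and~\eqref{eq:variance}, its operator norm is at most $\eta^2\sigma^2$. As $\|Z_*\|_1\le\Gamma$, it follows that $-\ip{Z_*}{\E U-V}\le\eta\ip{Z_*}G+\Gamma\eta^2\sigma^2$. Adding the two parts proves the lemma.
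\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
\emph{Progress.} Lemma~\ref{lem:progress}, \eqref{eq:variance} and $\|Z-\nabla\psi(V)\|_F\le\|e\|$ give
\begin{align*}
\ip{\nabla\psi(V)-Z_*}G
&\ge\Phi(S)-1/n+u^2-\sqrt\kappa\,u\|e\|-\|e\|\bigl(u+\sqrt\kappa\,\|e\|\bigr)\\
&\ge\Phi(S)-1/n+u^2/2-3\kappa\|e\|^2 .
\end{align*}
Since $\eta\le1/(32\Gamma)$, we have $8\Gamma\eta\sigma^2\le u^2/2+\kappa\|e\|^2/2$. Lemma~\ref{lem:noise} now gives the stated inequality.

\emph{Cost.} With the products $B_iz$ available, each vector $rz$ costs $O(n^2+mn)$. The coins cost $\Ot(n^2)$. The probabilities of the entry terms sum to $O(n)$, and each sampled entry costs $O(m)$. Computing $c_\alpha$ and adding a multiple of $F_\alpha$ costs $O(\nnz(F_\alpha)+\nnz(F'_\alpha))$. By Theorem~\ref{thm:flat}(c), the sampled atoms cost $\Ot(mn)$ in expectation. The reset uses $\Ot(1)$ products of $U$ with a vector.
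\end{proof}

\section{Snapshot maintenance}\label{sec:refresh}

\begin{proof}[Proof of Theorem~\ref{thm:refresh}]
We change $Z$ by a matrix of rank $O(q)$ and $\widetilde Q$ by a matrix with $\Ot(qm)$ entries. Let $Y:=\nabla\psi(V_1)-\nabla\psi(V_0)$, so that $\|Y\|_1\le2\Gamma$.

\emph{Updating $Z$.} Let $g$ be a Taylor polynomial of $2\sinh$ of degree $O(\log n)$ with $|g'-2\cosh|\le1/N$ on $[-\log\Gamma,\log\Gamma]$. The matrix $Y':=g(V_1)-g(V_0)$ can be applied to a vector in $\Ot(n^2)$ operations. Two applications of Fact~\ref{fact:matrix}(a) give
\[
\|Y'-Y\|_F\le\|V_1-V_0\|_F/N\le\|Y\|_F/N .
\]
In particular $\|Y'\|_1\le2\|Y\|_1$. Apply Fact~\ref{fact:sketch}(b) to both blocks of $Y'$, call the result $\widehat Y$, and set $Z_1:=Z_0+\widehat Y$. Then $\|\widehat Y\|_F\le2\|Y\|_1\le4\Gamma$. The first component of the error changes by $\widehat Y-Y$, and
\[
\E\|\widehat Y-Y\|_F^2\le2\cdot\frac{4\|Y'\|_1^2}q+\frac{2\|Y\|_F^2}{N^2}\le\frac{34}q\|Y\|_1^2 .
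\]

\emph{Updating the stored matrices.} The square of the first block of $Z$ changes by a matrix of rank $O(q)$, which we have in factored form. The Woodbury identity updates each resolvent in $O(n^2q)$ operations. The matrix $\varphi(Z_1^{(1)})$ is a linear combination of $I$ and the resolvents, so we obtain the new $S,X,S'$ and $Q$. By Lemma~\ref{lem:sqrt} and Fact~\ref{fact:matrix}(a), the change $D$ of $Q$ satisfies $\|D\|_F\le4\|\widehat Y\|_F\le8\|Y\|_1$.

\emph{Updating $\widetilde Q$.} Let $(E_\nu)$ be the standard orthonormal basis of $\Sym^n$, and let $\tau_\nu:=\sum_\alpha\ip{F'_\alpha}{E_\nu}^2$. These numbers are computed once, together with the decomposition, in $\Ot(mn^2)$ operations. By Theorem~\ref{thm:flat}(b), they sum to $\Ot(m)$. Keep each coordinate $D_\nu:=\ip D{E_\nu}$ independently with probability $\pi_\nu:=\min\{1,q\tau_\nu\}$, and add $(D_\nu/\pi_\nu)E_\nu$ to $\widetilde Q$ if it is kept. Coordinates with $\tau_\nu=0$ do not affect $c$, and the others contribute independent centered errors. Hence, given $D$, the expected squared change of $c$ is
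\[
\sum_{\nu:\tau_\nu>0}\tau_\nu D_\nu^2\Bigl(\frac1{\pi_\nu}-1\Bigr)\le\frac{\|D\|_F^2}q\le\frac{64}q\|Y\|_1^2 .
\]
In expectation $\Ot(qm)$ coordinates are kept, and each updates $a=\mathcal B^*\widetilde Q$ in $O(m)$ operations.
\end{proof}

\section{Proof of the main algorithmic result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:halve}]
We add up the decrease of the potential over the recursion tree and charge the snapshot errors to the pull-backs. Consider the idealized run. All states are admissible, by Theorem~\ref{thm:step} and convexity. Every snapshot arises from the initial one by at most $h$ refreshes, and $4h\Gamma\le n^2$. Thus Theorem~\ref{thm:refresh} always applies.

\emph{The pull-back.} For a call $v$ of \textsc{Descend}, let $d_v$ be the potential of its input state minus that of its output state. If $v$ has first child $v'$ and second child $v''$, put $Y_v:=\nabla\psi(V_1)-\nabla\psi(V_0)$. Convexity and Lemma~\ref{lem:pot}(c) give
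\begin{align*}
d_v&\ge\Psi(V_0)-\gamma\,\frac{\Psi(V_0)+\Psi(V_1)}2-(1-\gamma)\Psi(V_2)+\frac\gamma{16\Gamma}\|Y_v\|_1^2\\
&=(1-\gamma/2)\,d_{v'}+(1-\gamma)\,d_{v''}+\frac\gamma{16\Gamma}\|Y_v\|_1^2 .
\end{align*}
At the root, $d_v\le\Psi(0)$. Since $(1-\gamma)^h\ge1/2$, unrolling yields deterministic weights $w_t\in[1/2,1]$ with
\begin{equation}\label{eq:unroll}
\Psi(0)\ge\sum_{\text{leaves }t}w_td_t+\frac1{64h\Gamma}\sum_{\text{internal }v}\|Y_v\|_1^2 .
\end{equation}

\emph{The errors.} A first child inherits the error of its parent. A second child inherits that error plus the increment bounded in Theorem~\ref{thm:refresh}. The error $e_t$ at a leaf is thus a sum of at most $h$ increments. The increment made at height $j$ uses $q=2^j$ and reaches $2^{j-1}$ leaves. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:errors}
\sum_t\E\|e_t\|^2\le50h\sum_v\E\|Y_v\|_1^2 .
\end{equation}

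\emph{The divergence.} Let $S_t$ be the matrix $S$ of the snapshot at leaf $t$. Theorem~\ref{thm:step} and $\Phi\ge0$ give
\[
w_t\,\E d_t\ge\frac\eta2\,\E\Phi(S_t)-\frac\eta n-4\kappa\eta\,\E\|e_t\|^2 .
\]
By~\eqref{eq:params}, $200\kappa h\eta\le1/(64h\Gamma)$. Hence, by~\eqref{eq:errors}, the last sum in~\eqref{eq:unroll} absorbs all error terms. Since $\Psi(0)=O(\ell\Delta)$ and $1/\eta=O(n\ell^5)$, we conclude that
\[
\frac1N\sum_t\E\Phi(S_t)\le\frac{2\Psi(0)}{\eta N}+\frac2n=O\Bigl(\frac\Delta{C_0\ell}\Bigr)+\frac2n\le\frac\Delta{16\ell}.
\]
By Markov's inequality, the idealized output has $\Phi>\Delta/2$ with probability at most $1/(8\ell)$. Passing to the actual run adds at most $1/n\le1/(8\ell)$.

\emph{Cost.} The decomposition costs $\Ot(\TN+n^3)$. Line~\ref{ln:pre} is one product of shape $(mn,n,\Ot(n))$ and costs $\Ot(\TN)$. The $N=\Ot(n)$ steps cost $\Ot(n^3+mn^2)$. Each of the $h$ levels of refreshes costs $\Ot(N(n^2+m^2))$.
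\end{proof}

\section{Putting the components together}\label{sec:together}

It remains to follow a central path with Theorem~\ref{thm:halve}. We use an infeasible path, in the manner of~\cite{PS98}, so that no separate initialization or primal recovery is needed.

\subsection{The path}

Let
\[
\Theta:=2\Bigl(1+2R\|b\|_1/\rho+R\sum_i|\tr A_i|+|\tr C|\Bigr),
\]
and let $\delta$ be the largest number of the form $\Theta2^{-k}$ that is at most $\min\{\rho,\epsilon/(6n\Theta)\}$. For $\theta\ge0$, define the affine spaces
\[
\mathcal S_\theta:=\{S(y)+(\theta-\delta)I:y\in\R^m\},\qquad
\mathcal X_\theta:=\{X\in\Sym^n:\ip{A_i}X=b_i+\theta\tr A_i\ \forall i\}.
\]
Their directions are orthogonal complements. Hence
\begin{equation}\label{eq:orth}
\ip X{S'}+\ip{X'}S=\ip XS+\ip{X'}{S'}\qquad\text{for }S,S'\in\mathcal S_\theta,\ X,X'\in\mathcal X_\theta .
\end{equation}

The analysis uses a reference pair. Let $X^\circ$ be a primal optimum, so that $\ip{X^\circ}{S(y)}=b^\top y-\OPT$ for all $y$. Put $y^\circ:=(1-\delta/\rho)y_*+(\delta/\rho)y_{\rm f}$ and $S^\circ:=S(y^\circ)-\delta I$. Then $X^\circ\in\mathcal X_0$ and $S^\circ\in\mathcal S_0$ are positive semidefinite. We have $\rho\tr X^\circ\le\ip{X^\circ}{S(y_{\rm f})}\le2R\|b\|_1$ and $\ip{X^\circ}{S(y^\circ)}\le2\delta R\|b\|_1/\rho$. Therefore
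\begin{equation}\label{eq:ref}
\tr X^\circ+\tr S^\circ\le\Theta/2,\qquad\ip{X^\circ}{S^\circ}\le\delta\Theta/2 .
\end{equation}

For an invertible $J$, \emph{scaling at $\theta$} means the maps $S\mapsto JSJ^\top$ and $X\mapsto(\theta\Theta)^{-1}J^{-\top}XJ^{-1}$. We call $J$ \emph{good for $\theta$} if some $S\in\mathcal S_\theta$ and $X\in\mathcal X_\theta$ both scale to within Frobenius distance $1/2$ of $I$. Such a pair is a \emph{witness}. Projecting $I$ onto the two scaled affine spaces tests this condition, and finds a witness, in $\Ot(\TN+n^3)$ operations.

For $\theta>0$, the spaces contain the positive definite matrices $S^\circ+\theta I$ and $X^\circ+\theta I$. They therefore contain a positive definite central pair with $XS=\theta\Theta I$~\cite{VB96}. Scaling turns it into a pair $S_*$, $X_*=S_*^{-1}$. With $L=\operatorname{span}\{JA_iJ^\top\}$, the matrices $(\Id-P)S_*$ and $PX_*$ are the points of least norm in the two scaled affine spaces. So the input of \textsc{Halve} is available in $\Ot(\TN+n^3)$ operations.

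\begin{lemma}[Long steps]\label{lem:path}
The matrix $\Theta^{-1/2}I$ is good for $\Theta$. Let $\delta\le\theta\le\Theta$.
\begin{itemize}
\item[(a)] A witness $(S,X)$ for $\theta$ satisfies $\ip X{S^\circ+\theta I}+\ip{X^\circ+\theta I}S\le5n\theta\Theta$.
\item[(b)] If $J$ is good for $\theta$, then $\Phi(I)\le18n$ after scaling by $J$ at $\theta/2$.
\item[(c)] If $\Phi(I)\le1/6$ after scaling by $J$ at $\theta$, then $J$ is good for $\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:ref}, the pair $(S^\circ+\Theta I,X^\circ+\Theta I)$ is a witness for the first claim.

\emph{Part (a).} A witness has $\ip XS\le\frac94n\theta\Theta$. By~\eqref{eq:ref}, $\ip{X^\circ+\theta I}{S^\circ+\theta I}\le(n+1)\theta\Theta$. Now apply~\eqref{eq:orth}.

\emph{Part (b).} Let $(S,X)$ be a witness. The matrices $S_1:=(S+S^\circ)/2$ and $X_1:=(X+X^\circ)/2$ lie in $\mathcal S_{\theta/2}$ and $\mathcal X_{\theta/2}$. Part~(a) and~\eqref{eq:ref} give
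\[
\ip{X_1}{S_1}\le\tfrac14\bigl(\tfrac94+5+\tfrac12\bigr)n\theta\Theta\le2n\theta\Theta .
\]
After scaling at $\theta/2$, both matrices are at least $I/4$, and their inner product is at most $4n$. Applying~\eqref{eq:orth} to them and to the central pair gives $\frac14\tr[S_*+X_*]\le5n$. Hence $\Phi(I)\le18n$.

\emph{Part (c).} Every eigenvalue $\lambda$ of $S_*$ lies in $[2/3,3/2]$. Thus $\|S_*-I\|_F^2=\sum\lambda(\lambda+\lambda^{-1}-2)\le1/4$, and the same holds for $X_*$. The central pair is a witness.
\end{proof}

\subsection{The complete solver}

\begin{algorithm}[ht]
\caption{Complete SDP solver}\label{alg:solver}
\begin{algorithmic}[1]
\State $J\gets\Theta^{-1/2}I$
\For{$\theta=\Theta/2,\Theta/4,\dots,\delta$}
\Repeat
\State $J'\gets J$
\For{$k=1,\dots,\lceil\log_2(108n)\rceil$}
\State Scale by $J'$ at $\theta$, and let $S$ be the output of \textsc{Halve}.
\State If $S\succ0$, factor $S=MM^\top$ and set $J'\gets M^{-1}J'$.
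\EndFor
\Until{$J'$ is good for $\theta$}
\State $J\gets J'$
\EndFor
\State Compute a witness $(S(y),X)$ for $\delta$, and \Return $(y,X)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complete randomized SDP solver]\label{thm:solver}
Let the $A_i$ be linearly independent, assume~\eqref{eq:assume}, and let $0<\epsilon\le1$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:solver} terminates with probability one, and its output satisfies $X\succ0$ and~\eqref{eq:output}.
\item[(b)] Its expected number of operations is
\[
\Ot\Bigl((\TN+n^3+m^2n)\log\frac{n\Theta}{\min\{\epsilon,\rho\}}\Bigr).
\]
For $m=O(n)$, the first factor is $O(\Tmat(n,n,n^2))\le n^{25/8+o(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
We bound the number of attempts in each phase and then read the accuracy off the final witness.

\emph{Running time.} At the start of a phase, $J$ is good for $2\theta$. By Lemma~\ref{lem:path}(b), every attempt starts with $\Phi(I)\le18n$. Replacing $J'$ by $M^{-1}J'$ replaces $S_*$ by $M^{-1}S_*M^{-\top}$ and $X_*$ by $M^\top X_*M$. Thus the new value of $\Phi(I)$ is the old value of $\Phi(S)$.

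Apply Theorem~\ref{thm:halve} with $\Delta=18n/2^{k-1}$ in round $k$. There are at most $2\ell$ rounds, so all of them succeed with probability at least $1/2$. In that case $\Phi(I)\le1/6$ at the end, and $J'$ is good by Lemma~\ref{lem:path}(c). A phase therefore needs at most two attempts in expectation. Conditional on any history, an attempt has expected cost $\Ot(\TN+n^3+m^2n)$. There are $\log_2(\Theta/\delta)$ phases, which gives the stated bound. For $m=O(n)$, use $n^3\le\Tmat(n,n,n^2)$ and~\eqref{eq:rect} with $k=2$.

\emph{Accuracy.} Since $\mathcal S_\delta=\{S(y):y\in\R^m\}$, the final witness gives $S(y)\succ0$ and $X\succ0$. Membership in $\mathcal X_\delta$ gives
\[
\sum_i|\ip{A_i}X-b_i|=\delta\sum_i|\tr A_i|\le\delta\Theta\le\epsilon .
\]
By Lemma~\ref{lem:path}(a), both $b^\top y-\OPT=\ip{X^\circ}{S(y)}$ and $\ip X{S(y^\circ)}=\ip X{S^\circ+\delta I}$ are at most $5n\delta\Theta\le\epsilon$. Finally,
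\[
\ip CX=b^\top y^\circ+\delta\sum_iy^\circ_i\tr A_i-\ip X{S(y^\circ)}\ge\OPT-\delta\Theta-5n\delta\Theta\ge\OPT-\epsilon . \qedhere
\]
\end{proof}

\section*{AI Methodology}
An AI system developed the results and wrote this paper. The proofs have not been independently or formally verified.

\end{document}
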